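# How Robust Can Weights Be to Clones?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2018, Balduzzi et al. asked for evaluation methods that ignore redundant tasks and depend continuously on the data. Later work approaches this by weighting the points of a metric space so that near-duplicates, called clones, share their weight. For arbitrary metric spaces, the published robustness constants grow polynomially with the number $N$ of distinct items. We show that the optimal constant is polylogarithmic. For every $N$, we construct a weighting rule on all metric spaces with at most $N$ points that is $O(\log^{17}N)$-Lipschitz from the Hausdorff distance to the Wasserstein distance. All items may be moved and cloned at once, and the constant depends on neither dimension nor aspect ratio. We also prove that every rule has constant $\Omega(\log N)$. At the end of the paper, we derive consequences for benchmarks and for weighted risk minimization.

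## 1 Introduction

In 2018, Balduzzi et al. [1] pointed out that an average over benchmark tasks can be steered by adding copies of a task. They required an evaluation method to be invariant under exact copies and robust to small changes of the data. Together, the two requirements concern approximate copies. These also occur in training sets and among the responses used to fit a reward model [10].

A natural remedy is to weight the items according to their pairwise distances [2, 3]. The existing constructions leave open how much robustness must be lost as the data set grows. We make this question precise as follows. An adversary replaces a set $X$ by a set $Y$ such that every item of either set lies within $\delta$ of an item of the other. Both sets have at most $N$ distinct items. Let $L(N)$ be the best constant for which some weighting rule guarantees that the weighted mean of every 1-Lipschitz score changes by at most $L(N)\delta$.

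The goal of this paper is to prove
$$\tfrac13\log_2(N/3)\;\le\;L(N)\;\le\;C\log^{17}N .$$

In Section 2, we define weighting rules and prove an estimate for Markov chains that locate a point at finer and finer scales.

In Section 3, we use packing programs to assign to each space a set of candidate weights. This set is stable, and its members are close to each other at every scale, but none of them is distinguished.

In Section 4, we turn this set into a single measure. This step needs auxiliary nets, which themselves move with the data. Our main contribution is the proof that their motion almost cancels, so that errors do not compound across scales. This section also contains the lower bound.

Finally, Section 5 contains the consequences for learning and the limits of our result.

### 1.1 Limitations of Earlier Weighting Rules

1. Nash averaging [1] weights tasks by an equilibrium of a zero-sum game and is invariant under exact copies. Its continuity guarantee is that an equilibrium remains an approximate equilibrium after a perturbation. The weights themselves can jump.

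2. Procaccia et al. [10] weight alternatives by the volumes of their Voronoi cells. Berriaud and Wattenhofer [2] introduce axioms for clone-robust weights and construct weights from volumes of balls. Both constructions rely on the Lebesgue measure of an ambient Euclidean space.

3. Berriaud, Wangsutthitham and Wattenhofer [3] treat arbitrary metric spaces, and their work is the closest to ours. They weight the vertices of the threshold graph at each radius and average over the radii. Their axioms concern the weights of individual items, for example when one item is cloned. Their analysis discards the radii that lie close to a pairwise distance, which leads to constants polynomial in $N$.

4. A polynomial loss can really occur. Let $X$ be a grid of small spacing $h$ in $[0,1]$, and let $Y$ also contain the midpoints in the left half. For $r\le 1/5$, no two points of either set have the same closed $r$-neighborhood. A rule that only discounts such twins is therefore uniform on both sets. The means differ by about $1/12$, although $\delta=h/2$.

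## 2 Metric Background

This section states the main theorem and fixes the notation. Lemmas 2.3.2 and 2.3.3 are the reason why the number of scales never enters our bounds. They will be applied to two different chains.

### 2.1 Weighting Rules

For finite subsets $X,Y$ of a metric space, $d_H(X,Y)$ is the least $\delta$ such that every point of either set is within $\delta$ of the other set. We write $\langle f,\nu\rangle=\sum_x f(x)\nu(x)$. The Wasserstein distance of two probability measures is $W_1(\mu,\nu)=\sup_F\langle F,\mu-\nu\rangle$, where $F$ ranges over the 1-Lipschitz functions.

**Definition 2.1.1:** A **weighting rule of capacity $N$** assigns a probability measure $\mu_X$ on $X$ to every metric space $X$ with $1\le|X|\le N$. It is **$L$-robust** if
$$W_1(\mu_X,\mu_Y)\le L\,d_H(X,Y)$$
for all isometric embeddings of two such spaces into a common metric space. We denote the infimum of all achievable $L$ by $L(N)$.

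Exact copies of an item form a single point and do not count towards $N$. The case $d_H=0$ shows that a robust rule respects isometries.

**Theorem 2.1.2:** There is an absolute constant $C$ such that the following holds.

1. For every $N\ge2$ there is a $(C\log^{17}N)$-robust weighting rule of capacity $N$. It gives every point positive weight.
2. For $N\ge 6$, we have $L(N)\ge\frac13\log_2(N/3)$.

### 2.2 Scales and Local Measures

We fix $N\ge2$ and set $n=2N$. A **weighted space** $(S,d,\omega)$ consists of a nonempty set with $|S|\le n$, a pseudo-metric $d$, and a measure with $1/n\le\omega(x)\le1$ for all $x$. The constructions below take place on such a space.

**Notation 2.2.1:** Let $c_0$ be a sufficiently small absolute constant. We set
$$\ell=40\log n,\qquad \varepsilon=\frac{c_0}{\ell^{2}},\qquad \rho=\frac{\ell}{\varepsilon},\qquad \eta=\frac{\varepsilon}{\rho\ell}.$$
For every level $k\in\mathbb Z$, we set
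$$\beta_k=\rho^k,\qquad R_k=\ell/\beta_k,\qquad K_k(x,y)=e^{-\beta_kd(x,y)},\qquad T_k(x,y)=e^{d(x,y)/R_k}.$$
Note that $\beta_kR_{k+1}=\varepsilon$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants that do not depend on $c_0$.

We write $a=e^{\pm t}b$ for $e^{-t}b\le a\le e^tb$. A Markov kernel $P$ acts on functions by $P\varphi$ and on measures by $\nu P$, and $K_k\nu(x)=\sum_yK_k(x,y)\nu(y)$. The **normalization** of a measure is its quotient by its total mass.

**Definition 2.2.2:**

- $\mathcal L(\beta)$ is the set of positive functions on $S$ whose logarithm is $\beta$-Lipschitz.
- A probability measure $p$ is **$k$-local at $x$** if $\sum_yp(y)e^{\beta_kd(x,y)}\le e^{\ell}$.
- A measure $\nu$ is a **$k$-net** if $\nu(S)\le n^3$ and $K_k\nu\ge n^{-12}$ everywhere.

The set $\mathcal L(\beta)$ is closed under sums and reciprocals, and the constants $\beta$ add under products. If $p$ is $k$-local at $x$ and $0\le\beta\le\beta_k$, Jensen's inequality gives
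$$\langle d(x,\cdot),p\rangle\le R_k,\qquad \langle\varphi,p\rangle=e^{\pm\beta R_k}\varphi(x)\quad\text{for }\varphi\in\mathcal L(\beta).\tag{1}$$

**Remark 2.2.3:** Let $\nu$ be a $k$-net, and let $u>0$ satisfy $\max u\le n^{20}\min u$. Then the normalization of $uK_k(x,\cdot)\nu$ is $k$-local at $x$, because the sum in the definition is at most $n^{35}\le e^\ell$.

### 2.3 Refining Chains

**Definition 2.3.1:** Markov kernels $P_k,\dots,P_{m-1}$ on $S$ form a **refining chain** if, for all $j,x,x'$,

- (R1) $P_j(x,\cdot)$ is $j$-local at $x$,
- (R2) $P_j(x,y')P_j(x',y)\ge0.9\,P_j(x,y)P_j(x',y')$ whenever $d(y,y')\le16R_{j+1}$.

Let $z_k,\dots,z_m$ be the associated Markov chain, started at a fixed point $z_k$. We set $U_j=P_j\cdots P_{m-1}$ and $U_m=I$. The conditional laws $p_j=U_j(z_j,\cdot)$ of the endpoint form a martingale. Since $\sum_{i\ge j}R_i\le2R_j$, equation (1) gives, for $\beta\le\beta_j$ and $\varphi\in\mathcal L(\beta)$,
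$$\mathbb E\Big[e^{\beta\sum_{i\ge j}d(z_i,z_{i+1})}\,\Big|\,z_j\Big]\le e^{2\beta R_j},\qquad U_j\varphi=e^{\pm2\beta R_j}\varphi.\tag{2}$$

The next lemma charges each scale to a decrease in entropy. A related telescoping over scales is used by Fakcharoenphol, Rao and Talwar [6].

**Lemma 2.3.2:** Every refining chain satisfies $\sum_j\mathbb E\|p_{j+1}-p_j\|_1\le C\ell$.

**Proof:** Let $v_j=\mathbb E\|p_{j+1}-p_j\|_1$, and let $H_j\in[0,\log n]$ be the expected Shannon entropy of $p_j$. Fix $j\le m-2$ and run a second, independent continuation from $z_j$, marked by primes. Jensen's inequality gives $v_j\le\mathbb E\|p_{j+1}-p'_{j+1}\|_1$.

With $\Theta(y,y')=P_{j+1}(z_{j+1},y)P_{j+1}(z'_{j+1},y')$, we have
$$p_{j+1}-p'_{j+1}=\sum_{y,y'}\big(\Theta(y,y')-\Theta(y',y)\big)_+\big(U_{j+2}(y,\cdot)-U_{j+2}(y',\cdot)\big),$$
because the symmetric part of $\Theta$ contributes zero.

- If $d(y,y')\le16R_{j+2}$, the coefficient is at most $\Theta(y,y')/10$ by (R2).
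- Otherwise, the balls of radius $8R_{j+2}$ around $y$ and $y'$ are disjoint. By Markov's inequality, they carry at least $3/4$ of the respective measures. The $\ell_1$ distance of these measures is then at least 1, and hence at most its square.

With the triangle inequality and Pinsker's inequality, we obtain
$$v_j\le\tfrac1{10}\mathbb E\|p_{j+2}-p'_{j+2}\|_1+\mathbb E\|p_{j+2}-p'_{j+2}\|_1^2\le\tfrac15(v_j+v_{j+1})+8(H_j-H_{j+2}).$$
Summing over $j$ and using $v_{m-1}\le2$ gives $\frac35\sum_jv_j\le16\log n+2$. $\square$

We will need this estimate with exponential weights.

**Lemma 2.3.3:** Let $\varphi\in\mathcal L(\beta)$ with $\beta R_k\le1$, and set $D_j=\langle\varphi,p_{j+1}-p_j\rangle$. Then

1. $\sum_j\mathbb E\langle\varphi,|p_{j+1}-p_j|\rangle\le C\ell\,\varphi(z_k)$,
2. $\sum_j\beta_j\,\mathbb E\big[T_j(z_j,z_{j+1})|D_j|\big]\le C\ell^2\beta\,\varphi(z_k)$.

**Proof:** Set $b_j=T_j(z_j,z_{j+1})\langle T_j(z_j,\cdot),|p_{j+1}-p_j|\rangle$. As $\beta R_j\le1$, we have
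$$\varphi(x)\le\varphi(z_j)T_j(z_j,x),\qquad|\varphi(x)-\varphi(z_j)|\le\beta R_j\,\varphi(z_j)T_j(z_j,x).$$
Both claims therefore follow from $\sum_j\mathbb E[\varphi(z_j)b_j]\le C\ell\varphi(z_k)$, which we now prove.

Let $\Delta_j=\|p_{j+1}-p_j\|_1$. Let $\hat T(x)$ equal $T_j(z_j,x)$ if $d(z_j,x)>4R_j$, and zero otherwise. Then
$$T_j(z_j,x)T_j(z_j,x')\le e^8+\hat T(x)^2+\hat T(x')^2.$$
For $u>4$ we have $e^{2u}\le e^{\ell u-2\ell}e^{-\ell u/4}$. By (2), the expectations of $\hat T(z_{j+1})^2$ and $\hat T(z_m)^2$ given $z_j$ are thus at most
$$t_j=\sum_{x,y:\ d(x,y)>4R_j}e^{-\beta_jd(x,y)/4}.$$
Hence $\mathbb E[b_j|z_j]\le e^8\mathbb E[\Delta_j|z_j]+4t_j$. Moreover, $\sum_jt_j\le2n^2e^{-\ell}\le1$.

Let $\varphi^*=\max_j\varphi(z_j)$. By (2), $\mathbb E(\varphi^*)^2\le e^4\varphi(z_k)^2$. Lemma 2.3.2 applies from every starting level, so
$$\mathbb E\Big(\sum_j\Delta_j\Big)^2\le2\,\mathbb E\sum_j\Delta_j\Big(2+\mathbb E\Big[\sum_{i>j}\Delta_i\,\Big|\,z_{j+1}\Big]\Big)\le C\ell^2.$$
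The required sum is at most $\mathbb E[\varphi^*(e^8\sum_j\Delta_j+4)]$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

## 3 Set-Valued Weights

Cloning changes the number of points in a region, but hardly changes its packing number. We therefore start from a packing program, which is a relative of the maximum diversity of Leinster and Meckes [9]. Its value is almost additive at coarser scales, as in Haar's construction of invariant measures [7].

The optimizer of the program is unstable, so we keep all measures that imitate it. We then link such measures across the levels up to a finest level $M$, which is fixed until Section 4.3.

### 3.1 Packing Measures

**Definition 3.1.1:** Let $\gamma_k=12\ell\beta_k/\eta$ and $G(x,y)=e^{-\gamma_kd(x,y)}$. For $\chi>0$, we set
$$\Pi_k(\chi)=\max\{\langle\chi,\pi\rangle\mid\pi\ge0,\ G\pi\le1\}.$$
A measure $\pi\ge0$ is **$k$-admissible** if $\langle\chi,\pi\rangle=e^{\pm\eta}\Pi_k(\chi)$ for all $\chi\in\mathcal L(3\beta_k)$.

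We have $\max\chi\le\Pi_k(\chi)\le n\max\chi$. The $k$-admissible measures form a compact convex set, and the next lemma shows that it is nonempty.

**Lemma 3.1.2:** There is a measure $\pi^\circ$ with $e^{-\eta/2}\Pi_k(\chi)\le\langle\chi,\pi^\circ\rangle\le\Pi_k(\chi)$ for all $\chi\in\mathcal L(3\beta_k)$.

**Proof:** Let $\pi^\circ$ be optimal for $\Pi_k(1)$. Let $\xi\ge0$ be optimal for the dual program, which minimizes $\xi(S)$ subject to $G\xi\ge1$. Then $\xi(S)\le n$.

The Markov kernel $\tilde G(x,y)=G(x,y)\xi(y)/G\xi(x)$ satisfies $\sum_y\tilde G(x,y)e^{\gamma_kd(x,y)}\le e^\ell$. As in (1), this gives $\tilde G\chi=e^{\pm\eta/4}\chi$. Every feasible $\pi$ has $\pi\tilde G\le\xi$, and complementary slackness gives $\pi^\circ\tilde G=\xi$. Thus
$$\langle\chi,\pi\rangle\le e^{\eta/4}\langle\chi,\pi\tilde G\rangle\le e^{\eta/4}\langle\chi,\pi^\circ\tilde G\rangle\le e^{\eta/2}\langle\chi,\pi^\circ\rangle.\qquad\square$$

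**Lemma 3.1.3:** Let $d'$ be a pseudo-metric with $\|d-d'\|_\infty\le h\le\eta/(4\gamma_k)$, and let $\pi$ be $k$-admissible for $d$. Then some $\pi'$ is $k$-admissible for $d'$ and satisfies
$$\|\pi'-\pi\|_1\le Cn\gamma_kh/\eta,\qquad|\langle\chi,\pi'-\pi\rangle|\le C\gamma_kh\langle\chi,\pi\rangle$$
for all $\chi$ in the class $\mathcal L(3\beta_k)$ of $d$.

**Proof:** Primes refer to $d'$. Rescaling feasible measures shows $\Pi_k'=e^{\pm\gamma_kh}\Pi_k$. If $\chi\in\mathcal L'(3\beta_k)$, then $x\mapsto\min_y\chi(y)e^{3\beta_kd(x,y)}$ belongs to $\mathcal L(3\beta_k)$ and lies between $e^{-3\beta_kh}\chi$ and $\chi$. Therefore
$$\langle\chi,\pi\rangle=e^{\pm(\eta+2\gamma_kh)}\Pi'_k(\chi)\qquad\text{for }\chi\in\mathcal L'(3\beta_k).$$

Let $\pi^\circ$ be given by Lemma 3.1.2 for $d'$. We set $u=4\gamma_kh/\eta$ and $\pi'=(1-u)\pi+u\pi^\circ$. This measure is admissible for $d'$, because
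$$(1-u)e^{\eta+2\gamma_kh}+u\le e^\eta,\qquad(1-u)e^{-\eta-2\gamma_kh}+ue^{-\eta/2}\ge e^{-\eta}.$$
The first bound follows from $\pi'-\pi=u(\pi^\circ-\pi)$. Exchanging $d$ and $d'$ in the first paragraph gives $|\langle\chi,\pi^\circ-\pi\rangle|\le C\eta\langle\chi,\pi\rangle$ on $\mathcal L(3\beta_k)$, which yields the second bound. $\square$

### 3.2 Chains of Admissible Measures

**Definition 3.2.1:** An **admissible sequence** consists of $j$-admissible measures $\pi_j$ for $j\le M$, together with $\pi_{M+1}=\omega$. For $j\le M$, we set
$$Z_j=K_j\pi_{j+1},\qquad P_j(x,y)=\frac{K_j(x,y)\pi_{j+1}(y)}{Z_j(x)},\qquad U_j=P_j\cdots P_M,\qquad\nu_j=\pi_jU_j.$$
We also set $U_{M+1}=I$ and $\nu_{M+1}=\omega$.

For all $j\le M+1$ and $\chi\in\mathcal L(3\beta_j)$, we have
$$n^{-2}\max\chi\le\langle\chi,\pi_j\rangle\le n^2\max\chi.\tag{3}$$
In particular, $Z_j\in\mathcal L(\beta_j)$ takes values in $[n^{-2},n^2]$. The kernels $P_j$ form a refining chain: (R1) follows from Remark 2.2.3, and the two products in (R2) differ by a factor $e^{\pm32\varepsilon}$.

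**Lemma 3.2.2:** For $j\le M$, we have $\nu_j=e^{\pm\varepsilon}g_j\nu_{j+1}$, where $g_j\in\mathcal L(\beta_j)$ takes values in $[n^{-4},n^4]$. For $j\le M-1$, we have $\nu_j(S)\le n^2$ and $K_j\nu_j\ge K_{j+1}\nu_j\ge n^{-11}$.

**Proof:** We show by downward induction that
$$U_j(z,x)=e^{\pm\varepsilon}K_j(z,x)\nu_{j+1}(x)/Z_j(z).$$
This gives the first claim with $g_j=K_j(\pi_j/Z_j)$. For $j=M$, the formula holds exactly.

For $j<M$, consider the probability measure $q(y)=\pi_{j+1}(y)U_{j+1}(y,x)/\nu_{j+1}(x)$. It is $(j+1)$-local at $x$ by the induction hypothesis and Remark 2.2.3. Since $U_j(z,x)=\langle K_j(z,\cdot),q\rangle\nu_{j+1}(x)/Z_j(z)$, the formula follows from (1).

The mass bound follows from (3). By (2) and (3), $K_{j+1}\nu_{j+2}\ge e^{-2\varepsilon}n^{-2}$. Two applications of the first claim give $K_{j+1}\nu_j\ge e^{-4\varepsilon}n^{-10}$. $\square$

The measure $\nu_k$ is a smooth function of $d$ and $\pi_k,\dots,\pi_{M+1}$. We bound its directional derivatives, which we denote by dots.

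**Lemma 3.2.3:** Let $k\le M-1$ and $\theta_k\le\dots\le\theta_{M+1}$. Suppose that $|\dot\pi_{M+1}|\le\theta_{M+1}\pi_{M+1}$ and that, for $k\le j\le M$,
$$\beta_j|\dot d|\le\theta_j,\qquad|\langle\chi,\dot\pi_j\rangle|\le\theta_j\langle\chi,\pi_j\rangle\quad\text{for }\chi\in\mathcal L(3\beta_j).$$
Then every function $f$ satisfies
$$|\langle f,\dot\nu_k\rangle|\le C\theta_{k+2}\langle|f|,\nu_k\rangle+C\sum_{j=k+2}^M\theta_{j+1}\,\mathbb E_\lambda|\langle f,p_{j+1}-p_j\rangle|.$$
Here $\mathbb E_\lambda$ integrates the starting point $z_{k+2}$ against $\lambda=\pi_kP_kP_{k+1}$.

**Proof:** We have $\dot\nu_k=\dot\lambda U_{k+2}+\lambda\dot U_{k+2}$. For the first term, we write
$$\nu_k(x)=\sum_{z,z',z''}\pi_k(z)\frac{K_k(z,z')}{Z_k(z)}\pi_{k+1}(z')\frac{K_{k+1}(z',z'')}{Z_{k+1}(z')}\pi_{k+2}(z'')U_{k+2}(z'',x).$$
The factors $K$ and $Z$ have logarithmic derivatives $O(\theta_{k+2})$. Each displayed $\pi_j$ with $j\le M$ is integrated against a function in $\mathcal L(3\beta_j)$. Hence $|\dot\lambda U_{k+2}|\le C\theta_{k+2}\nu_k$ pointwise.

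For the second term, let $f_j=U_jf$. The rows of $\dot P_j$ sum to zero, so
$$\langle f,\lambda\dot U_{k+2}\rangle=\sum_{j=k+2}^M\mathbb E_\lambda\sum_y\dot P_j(z_j,y)\big(f_{j+1}(y)-f_j(z_j)\big).$$
We treat the three parts of $\dot P_j$ separately.

- The derivative of $Z_j$ contributes zero.
- The derivative of $K_j$ contributes at most $\theta_{j+1}\mathbb E_\lambda|\langle f,p_{j+1}-p_j\rangle|$. For $j=M$, so does the derivative of $\pi_{j+1}$.
- For $j<M$, we insert $f_{j+1}=P_{j+1}f_{j+2}$ into the term with $\dot\pi_{j+1}$. The function $y\mapsto K_j(z_j,y)P_{j+1}(y,y')$ is zero or belongs to $\mathcal L(3\beta_{j+1})$. This term is thus at most $\theta_{j+1}\mathbb E_\lambda|\langle f,p_{j+2}-p_j\rangle|$.

The triangle inequality gives the claim. $\square$

### 3.3 The Upper Envelope

**Definition 3.3.1:** For $k\le M-1$, let $\mathcal C_k$ be the compact set of all measures $\nu_k$ that arise from admissible sequences. Its **upper envelope** is
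$$\Lambda_k(\varphi)=\max_{\nu\in\mathcal C_k}\langle\varphi,\nu\rangle.$$
A **tangent measure** of $\Lambda_k$ at $\varphi>0$ is the normalization of $\varphi\nu$ for a maximizer $\nu$.

We fix one admissible sequence for reference, and from now on $\nu_k$ denotes its measures.

**Proposition 3.3.2:** For $\varphi\in\mathcal L(3\beta_{k+1})$ and $\nu\in\mathcal C_k$, we have
$$\langle\varphi,|\nu-\nu_k|\rangle\le C(\varepsilon/\rho)\langle\varphi,\nu_k\rangle.$$
In particular, $\Lambda_k(\varphi)=e^{\pm C\varepsilon/\rho}\langle\varphi,\nu_k\rangle$.

**Proof:** We interpolate linearly between the two admissible sequences. This gives a curve $\nu^u$ in $\mathcal C_k$, and Lemma 3.2.3 applies with $\theta_j=3\eta$. We take $f=\varphi\operatorname{sign}(\dot\nu^u)$ and use Lemma 2.3.3 (1) from level $k+2$. By (2), $\langle\varphi,\lambda\rangle\le C\langle\varphi,\nu^u\rangle$. This yields $\langle\varphi,|\dot\nu^u|\rangle\le C\eta\ell\langle\varphi,\nu^u\rangle$. As $\eta\ell=\varepsilon/\rho$, integration over $u\in[0,1]$ gives the claim. $\square$

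**Definition 3.3.3:** A **slow path** is a family of weighted spaces $(S,d_t,\omega_t)$ that is affine in $t$ on a compact interval and satisfies $|\dot d|\le1$ and $|\dot\omega|\le\beta_M\omega_t$.

Along a slow path, $\Lambda_k(\varphi)$ is locally Lipschitz in $(t,\varphi)$ by the first bound of Lemma 3.1.3. The second bound gives a constant that does not depend on $M$.

**Proposition 3.3.4:** Let $A=C\rho^2\ell^3/\eta$ with $C$ large enough. Consider a slow path and functions $\varphi_t$. Suppose that, at an interior time $t$, both $\varphi_t$ and $\Lambda_k(\varphi_t)$ are differentiable and $\varphi_t\in\mathcal L(3\beta_{k+1})$. Then every tangent measure $q$ at $\varphi_t$ satisfies
$$\Big|\frac{d}{dt}\log\Lambda_k(\varphi_t)-\langle\dot\varphi/\varphi,q\rangle\Big|\le A\beta_k.$$

**Proof:** Let $\nu$ be the maximizer that defines $q$. For small $h$ of either sign, Lemma 3.1.3 turns its admissible sequence into an admissible sequence at time $t+h$. The resulting measure is $\nu^h=\nu+O(h)$, where the constant may depend on $M$.

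We apply Lemma 3.2.3 to the difference of the parameters, with $\theta_j=C\gamma_j|h|$, and then Lemma 2.3.3 (2). This gives
$$|\langle\varphi_t,\nu^h-\nu\rangle|\le C|h|\frac{\ell}{\eta}\big(\beta_{k+2}+\rho\ell^2\beta_{k+1}\big)\langle\varphi_t,\nu\rangle+o(h).$$
The envelope at time $t+h$ is at least $\langle\varphi_{t+h},\nu^h\rangle$, and hence at least
$$\langle\varphi_t,\nu\rangle+h\langle\dot\varphi,\nu\rangle-A\beta_k|h|\langle\varphi_t,\nu\rangle-o(h).$$
The two signs of $h$ give the two inequalities. $\square$

## 4 The Weighting Rule

The envelope is stable but not additive. To obtain a measure, we choose a point at random, one level at a time. At each level, a net provides a partition of unity, and the envelope provides the probabilities of its parts. Partitions of unity at all scales are a standard tool in Lipschitz extension, see Lee and Naor [8]. Here they depend on the data through the nets.

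If the envelope were additive, the nets would have no influence on the result. We show in Section 4.2 that their actual influence is small enough to close an induction.

### 4.1 Nets

**Definition 4.1.1:** We start with $w_M=\omega$ and $V_M=I$. Whenever $w_j$ is defined, we set
$$\kappa_{j,y}=\frac{K_j(y,\cdot)}{K_jw_j}\in\mathcal L(2\beta_j),\qquad B_j(z,y)=w_j(y)\kappa_{j,y}(z),$$
so that $B_j$ is a Markov kernel. For $k<M$ and $\psi>0$, we define the measure
$$a_k[\psi](y)=w_{k+1}(y)\,\Lambda_k(\psi\,\kappa_{k+1,y})$$
and denote its normalization by $Q_k[\psi]$. The recursion continues with
$$w_k=a_k[1]V_{k+1},\qquad Q_k(x,\cdot)=Q_k[\kappa_{k,x}],\qquad V_k=Q_kV_{k+1}.$$

**Lemma 4.1.2:** Every $w_k$ is a positive $k$-net, and $Q_k,\dots,Q_{M-1}$ form a refining chain.

**Proof:** The case $k=M$ is clear, and positivity is preserved by the recursion. Assume the claim for $k+1$. By Remark 2.2.3, $B_{k+1}(z,\cdot)$ is $(k+1)$-local at $z$. By Proposition 3.3.2,
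$$a_k[\psi]=e^{\pm C\varepsilon/\rho}(\psi\nu_k)B_{k+1}\qquad\text{for }\psi\in\mathcal L(2\beta_k).\tag{4}$$
With (1) and (2), we get $\langle\varphi,w_k\rangle=e^{\pm C\varepsilon}\langle\varphi,\nu_k\rangle$ for $\varphi\in\mathcal L(\beta_k)$. Thus $w_k$ is a $k$-net by Lemma 3.2.2.

For (R1), we take $\varphi=e^{\beta_kd(x,\cdot)}$ and obtain
$$Q_k\varphi(x)\le e^{C\varepsilon}\frac{\langle\kappa_{k,x}\varphi,\nu_k\rangle}{\langle\kappa_{k,x},\nu_k\rangle}\le e^{C\varepsilon}n^{28}\le e^\ell.$$

For (R2), note that the normalization of $\kappa_{k+1,y}\nu_k$ is $(k+1)$-local at $y$, by Lemma 3.2.2 and Remark 2.2.3. Hence
$$\Lambda_k(\kappa_{k,x}\kappa_{k+1,y})=e^{\pm C\varepsilon}\kappa_{k,x}(y)\langle\kappa_{k+1,y},\nu_k\rangle.$$
Factors that depend only on $x$ or only on $y$ cancel in (R2), so the two products differ by a factor $e^{\pm C\varepsilon}$. $\square$

**Lemma 4.1.3:** Let $\iota:S\to S'$ be a distance-preserving surjection of weighted spaces with $\iota_*\omega=\omega'$. Then $\iota_*w_k=w_k'$ for all $k$.

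**Proof:** The functions in $\mathcal L(\beta)$ on $S$ are exactly the pullbacks of those on $S'$. A measure on $S$ is feasible or admissible if and only if its pushforward is, and every measure on $S'$ is a pushforward. It follows that $\iota_*\mathcal C_k=\mathcal C'_k$ and $\Lambda_k(\varphi\circ\iota)=\Lambda'_k(\varphi)$. Every step of Definition 4.1.1 therefore commutes with $\iota_*$. $\square$

### 4.2 The Influence of a Net

The net $w_j$ enters two transitions: the arrival at level $j$ and the departure from it. We combine both into one functional and compare it with a linear one.

We fix $j\le M-1$, a function $\chi\in\mathcal L(2\beta_{j-1})$, an arbitrary function $f$, and a number $c$. We abbreviate $\kappa_y=\kappa_{j,y}$ and $B=B_{j+1}$, and now set $\lambda=\chi\nu_{j-1}$. We define
$$\alpha(\psi)=\Lambda_{j-1}(\chi\psi),\qquad\bar f(\psi)=\langle f,Q_j[\psi]\rangle,$$
$$J(\psi)=\alpha(\psi)\big(\bar f(\psi)-c\big),\qquad J^\circ(\psi)=\langle\psi\,(Bf-c),\lambda\rangle.$$

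Let $q$ be any tangent measure of $\Lambda_{j-1}$ at $\chi\psi$, and let $q_{y'}$ be any tangent measure of $\Lambda_j$ at $\psi\kappa_{j+1,y'}$. The formal derivative of $J$ in the direction $s\psi$ is
$$J'(\psi;s)=\alpha(\psi)\Big[\langle s,q\rangle\big(\bar f(\psi)-c\big)+\sum_{y'}Q_j[\psi](y')\langle s,q_{y'}\rangle\big(f(y')-\bar f(\psi)\big)\Big].$$
The error will be bounded by
$$\Gamma(y)=\alpha(\kappa_y)\Big[\frac\varepsilon\rho\sum_{y'}Q_j(y,y')|f(y')-c|+\varepsilon\sum_{y',y''}Q_j(y,y')Q_j(y,y'')T_j(y,y')|f(y')-f(y'')|\Big].$$
The envelopes are monotone and homogeneous. Thus $y\mapsto\alpha(\kappa_y)$ lies in $\mathcal L(\beta_j)$, and $Q_j(\cdot,y')$ lies in $\mathcal L(2\beta_j)$. It follows that $\Gamma$ is zero or belongs to $\mathcal L(6\beta_j)$.

In the next lemma, $s$ is only required to be bounded. This is why Proposition 3.3.2 had to control the total variation.

**Lemma 4.2.1:** If $\psi\in\mathcal L(2\beta_j)$ and $\psi=e^{\pm1}\kappa_y$, then
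$$|J'(\psi;s)-J^\circ(s\psi)|\le C\|s\|_\infty\Gamma(y).$$

**Proof:** We may assume $|s|\le1$. We have $\alpha(\psi)=e^{\pm1}\alpha(\kappa_y)$ and $Q_j[\psi]=e^{\pm2}Q_j(y,\cdot)$. Set $\lambda'=\nu_j\langle\psi,\lambda\rangle/\langle\psi,\nu_j\rangle$. Proposition 3.3.2 and (4) give
$$\alpha(\psi)\langle s,q\rangle=\langle s\psi,\lambda\rangle+O(\varepsilon/\rho)\,\alpha(\psi),$$
$$\alpha(\psi)Q_j[\psi](y')\langle s,q_{y'}\rangle=\langle s\psi B(\cdot,y'),\lambda'\rangle+O(\varepsilon/\rho)\,\alpha(\psi)Q_j[\psi](y').\tag{5}$$
The error terms contribute at most $C\Gamma(y)$ to $J'(\psi;s)$. As $B$ is a Markov kernel, we also have
$$J^\circ(s\psi)=\langle s\psi,\lambda\rangle\big(\bar f(\psi)-c\big)+\sum_{y'}\langle s\psi B(\cdot,y'),\lambda\rangle\big(f(y')-\bar f(\psi)\big).$$
It remains to bound
$$\sum_{y'}\langle\psi B(\cdot,y'),|\lambda-\lambda'|\rangle\,|f(y')-\bar f(\psi)|.\tag{6}$$

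By Lemma 3.2.2, $\lambda=e^{\pm\varepsilon}u\nu_j$ with $u=\chi g_{j-1}\in\mathcal L(3\beta_{j-1})$. The normalization of $\psi\nu_j$ is $j$-local at $y$, so $\lambda'=e^{\pm4\varepsilon}u(y)\nu_j$. Since $\beta_{j-1}=\varepsilon/R_j$, we obtain
$$|\lambda-\lambda'|\le C\varepsilon\,T_j(y,\cdot)\lambda'.$$
The normalization of $B(\cdot,y')\nu_j$ is $(j+1)$-local at $y'$. We apply (1) to $\psi T_j(y,\cdot)$ and to $\psi$, and then use (5) with $s=1$. This gives
$$\langle\psi B(\cdot,y'),|\lambda-\lambda'|\rangle\le C\varepsilon\,T_j(y,y')\,\alpha(\kappa_y)Q_j(y,y').$$
Finally, $|f(y')-\bar f(\psi)|\le C\sum_{y''}Q_j(y,y'')|f(y')-f(y'')|$. Hence (6) is at most $C\Gamma(y)$. $\square$

**Lemma 4.2.2:** Let $v$ be a signed measure with $|\langle\varphi,v\rangle|\le\theta\langle\varphi,w_j\rangle$ for all $\varphi\in\mathcal L(13\beta_j)$, and let $r=K_jv/K_jw_j$. Then
$$\Big|\sum_y\big(v(y)J(\kappa_y)-w_j(y)J'(\kappa_y;r)\big)\Big|\le C\theta\langle\Gamma,w_j\rangle.$$

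**Proof:** We have $\sum_yv(y)\kappa_y=r=\sum_yw_j(y)r\kappa_y$. The sum therefore vanishes if we replace $J(\kappa_y)$ by $J^\circ(\kappa_y)$ and $J'(\kappa_y;r)$ by $J^\circ(r\kappa_y)$. Since $|r|\le\theta$, Lemma 4.2.1 covers the second replacement. It remains to bound $\langle E,v\rangle$, where $E(y)=J(\kappa_y)-J^\circ(\kappa_y)$.

As $J'(\kappa_y;1)=J(\kappa_y)$, Lemma 4.2.1 gives $|E|\le\Gamma'$, where $\Gamma'=C\Gamma$. We may assume $\Gamma\neq0$.

Let $\hat y$ be another point and $b=\beta_jd(y,\hat y)$. For $b\le1$, we set $s=\log(\kappa_{\hat y}/\kappa_y)$ and $\psi_u=e^{us}\kappa_y$ for $u\in[0,1]$. Then $|s|\le b$, and $\psi_u$ satisfies the assumptions of Lemma 4.2.1. Wherever a maximum of differentiable functions is differentiable, it has the derivative of each maximizing function. Thus the Lipschitz function $u\mapsto J(\psi_u)$ has derivative $J'(\psi_u;s)$ almost everywhere. Integration gives
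$$|E(\hat y)-E(y)|\le b\,\Gamma'(y).$$

Consider $\varphi=2\Gamma'+E$, which lies between $\Gamma'$ and $3\Gamma'$. The ratio $\varphi(\hat y)/\varphi(y)$ is at most $2e^{6b}-1+b$ for $b\le1$ and at most $3e^{6b}$ for $b\ge1$. Both bounds are at most $e^{13b}$, so $\varphi\in\mathcal L(13\beta_j)$. The assumption on $v$, applied to $\varphi$ and $2\Gamma'$, gives $|\langle E,v\rangle|\le5\theta\langle\Gamma',w_j\rangle$. $\square$

### 4.3 The Upper Bound

**Proposition 4.3.1:** There is a number $\tau=O_{c_0}(\ell^{17})$, independent of $M$, with the following property. Along every slow path, at almost every time,
$$|\langle\varphi,\dot w_k\rangle|\le\tau\beta_k\langle\varphi,w_k\rangle\qquad\text{for all }k\le M\text{ and }\varphi\in\mathcal L(13\beta_k).$$

**Proof:** All quantities in the recursion of Definition 4.1.1 are Lipschitz in $t$. We fix an interior time at which they are all differentiable and use downward induction on $k$. For $k=M$, the claim holds with any $\tau\ge1$.

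Let $k<M$ and $f_j=V_j\varphi$ for $j>k$. We write $\mathbb E$ for the weighted sum over paths $y_{k+1},\dots,y_M$ with initial measure $a_k[1]$ and transitions $Q_j$. We add a formal state $y_k=*$ with $\kappa_{k,*}=1$ and $f_k(*)=0$, and set $D_j=f_{j+1}(y_{j+1})-f_j(y_j)$. Then $\mathbb E|D_k|=\langle\varphi,w_k\rangle$. By Lemma 4.1.2, Lemma 2.3.3 (2) and equation (2),
$$\Sigma:=\beta_k\mathbb E|D_k|+\sum_{j=k+1}^{M-1}\beta_j\mathbb E\big[T_j(y_j,y_{j+1})|D_j|\big]\le C\ell^2\beta_k\langle\varphi,w_k\rangle.\tag{7}$$

We differentiate $\langle\varphi,w_k\rangle=a_k[1]Q_{k+1}\cdots Q_{M-1}\varphi$. The derivatives of the normalizing constants drop out, because $D_j$ has conditional mean zero for $j>k$. Hence
$$\langle\varphi,\dot w_k\rangle=\sum_{j=k}^{M-1}\mathbb E\big[\sigma_j(y_j,y_{j+1})D_j\big],\qquad\sigma_j(x,y)=\frac{d}{dt}\log a_j[\kappa_{j,x}](y).$$
Set $r_j=K_j\dot w_j/K_jw_j$ for $j>k$, and $r_k=0$. The logarithmic derivative of $\kappa_{j,x}$ is $-r_j+O(\beta_j)$. Let $q_{j,x,y}$ be a tangent measure of $\Lambda_j$ at $\kappa_{j,x}\kappa_{j+1,y}$. Proposition 3.3.4 and $A\ge\rho$ give
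$$\sigma_j(x,y)=\frac{\dot w_{j+1}(y)}{w_{j+1}(y)}-\langle r_j+r_{j+1},q_{j,x,y}\rangle+O(A\beta_j).$$

The terms with $\dot w_M$ and $r_M$ are at most $\beta_M$ in absolute value, so we absorb them into $O(A\beta_{M-1})$. Together, the terms $O(A\beta_j)$ contribute at most $CA\Sigma$.

We now fix $k<j<M$, condition on $y_{j-1}=x$, and collect the terms that contain $\dot w_j$ or $r_j$. We use Section 4.2 with $f=f_{j+1}$ and $c=f_{j-1}(x)$. We take $\chi=1$ if $j=k+1$, and otherwise
$$\chi=\kappa_{j-1,x}\big/a_{j-1}[\kappa_{j-1,x}](S).$$
In both cases, the step from $x$ to $y$ has weight $w_j(y)\alpha(\kappa_y)$. The collected terms are exactly
$$\sum_y\big(\dot w_j(y)J(\kappa_y)-w_j(y)J'(\kappa_y;r_j)\big).$$
By the induction hypothesis and Lemma 4.2.2, this is at most $C\tau\beta_j\langle\Gamma,w_j\rangle$ in absolute value. Equation (1) gives $\sum_{y'}Q_j(y,y')T_j(y,y')\le e$, and therefore
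$$\langle\Gamma,w_j\rangle\le C\,\mathbb E\Big[\frac\varepsilon\rho|D_{j-1}|+\varepsilon\,T_j(y_j,y_{j+1})|D_j|\;\Big|\;y_{j-1}=x\Big].$$
As $\beta_j/\rho=\beta_{j-1}$, all these terms together contribute at most $C\tau\varepsilon\Sigma$. With (7), we conclude
$$|\langle\varphi,\dot w_k\rangle|\le C_1(A+\tau\varepsilon)\ell^2\beta_k\langle\varphi,w_k\rangle$$
for an absolute constant $C_1\ge1$.

We choose $c_0\le1/(2C_1)$ and $\tau=2C_1A\ell^2$, which closes the induction. For this fixed $c_0$, the numbers $\rho$, $1/\eta$ and $A$ are of order $\ell^3$, $\ell^6$ and $\ell^{15}$. Thus $\tau$ is of order $\ell^{17}$. $\square$

To compare two metric spaces, we view them as two pseudo-metrics on one set and interpolate linearly, as in the Gromov–Hausdorff geodesics of Chowdhury and Mémoli [5].

**Proof of Theorem 2.1.2 (1):** We equip $X$ with the counting measure. Let $\mu_X^M$ be the normalization of $w_{-M}$ for the construction with finest level $M$. We define $\mu_X$ as the limit of $\mu_X^M$ along a fixed nonprincipal ultrafilter on $\mathbb N$. By Lemma 4.1.3, this rule respects isometries, which settles the case $d_H(X,Y)=0$.

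Let $d_H(X,Y)=\delta>0$. We pair every point of either set with a nearest point of the other. This gives a set $S\subseteq X\times Y$ with $|S|\le n$ whose two projections are surjective.

For $t\in[0,2\delta]$, let $d_t$ interpolate linearly between the pullbacks of the two metrics. These differ by at most $2\delta$, so $|\dot d|\le1$. We lift each counting measure to $S$ by dividing the mass of a point equally among its preimages, and let $\omega_t$ interpolate between the two lifts. For large $M$, this is a slow path. By Lemma 4.1.3, the normalization $\mu_t$ of $w_{-M}$ projects to $\mu_X^M$ and $\mu_Y^M$ at the two endpoints.

Let $F$ be 1-Lipschitz on $X\cup Y$. We may assume that it vanishes at some point. Let $F_t$ interpolate between its two pullbacks. Then $F_t$ is 1-Lipschitz for $d_t$, and $|\dot F|\le1/2$. For large $M$, we have $\beta_{-M}|F_t|\le1/2$, so $1+\beta_{-M}F_t$ belongs to $\mathcal L(2\beta_{-M})$. Proposition 4.3.1, applied to this function and to the constant 1, gives $|\langle F_t,\dot\mu_t\rangle|\le3\tau$. Integration yields
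$$|\langle F,\mu_X^M-\mu_Y^M\rangle|\le(6\tau+1)\delta.$$
This bound passes to the limit, so the rule is $(6\tau+1)$-robust.

For positivity, fix $x\in X$. By Lemma 3.2.2, $\nu_j$ gives mass at least $n^{-12}$ to the ball of radius $R_{j+1}$ around $x$. The kernel $B_{j+1}$ moves a point by at most $2R_{j+1}$ with probability at least $1/2$. By (4), a state within $3R_j$ of $x$ therefore moves to a state within $3R_{j+1}$ of $x$ with probability at least $e^{-C\ell}$.

While $3R_j\ge\operatorname{diam}X$, every state is within $3R_j$ of $x$. Once $4R_j$ is smaller than all positive distances, such a state equals $x$, and the chain ends at $x$ with probability at least $1/2$. The number of levels in between does not depend on $M$, so $\mu_X(x)>0$. $\square$

### 4.4 The Lower Bound

We exhibit two nearby spaces whose symmetries force different weights.

**Proof of Theorem 2.1.2 (2):** Let $m=\lfloor\log_2(N/3)\rfloor\ge1$. We consider the sets of words
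$$X=\{0,1\}\times\{0,1\}^m,\qquad Y=\{0,1,2\}\times\{0,1\}^m.$$
The distance between two distinct words is the number of positions from their first disagreement to the end, inclusive. Both spaces are ultrametric and have transitive isometry groups. A robust rule is therefore uniform on both.

Let $u^-$ denote the word $u$ without its last letter. We define a surjection $f:Y\to X$ by
$$f(0u)=00u^-,\qquad f(1u)=01u^-,\qquad f(2u)=1u.$$
It changes each distance by at most 1. By the standard gluing along a correspondence [4, Section 7.3], the formula
$$d(x,y)=\min_{y'\in Y}\big(d_X(x,f(y'))+\tfrac12+d_Y(y',y)\big)$$
extends both metrics to the disjoint union, with $d_H(X,Y)=1/2$.

Let $F$ be the distance to the set of words in $X$ that begin with 1. Its mean on $X$ is $(m+1)/2$. On the words of $Y$ that begin with 0 or 1, we have $F\ge m+1$, so its mean on $Y$ is at least $2(m+1)/3$. Thus $W_1(\mu_X,\mu_Y)\ge(m+1)/6$, and $L\ge(m+1)/3$. $\square$

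## 5 Clone-Robust Learning

In this section, we apply the rule from Theorem 2.1.2 and comment on its scope. We write $L=C\log^{17}N$ for its constant.

### 5.1 Benchmarks and Training Sets

A score table has a row for each agent and a column for each task. We equip its set of distinct columns with the $\ell_\infty$ metric. The **rating** of an agent is its mean score under the resulting weights.

**Corollary 5.1.1:** Consider two score tables with at most $N$ distinct columns each. Suppose that every agent and every task of either table is matched with at least one of the other, and that matched entries differ by at most $\delta$. Then the ratings of matched agents differ by at most $L\delta$.

**Proof:** Both sets of columns embed isometrically into the $\ell_\infty$ space indexed by the matched pairs of agents. There, their Hausdorff distance is at most $\delta$, and every coordinate is 1-Lipschitz. $\square$

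For $\delta=0$, this is the invariance required in [1]. For $\delta>0$, it gives Lipschitz continuity of the ratings themselves, with a constant that does not depend on the number of agents.

**Corollary 5.1.2:** Let $X,Y$ be training sets with at most $N$ distinct examples each and $d_H(X,Y)\le\delta$. Suppose that the loss of every hypothesis is 1-Lipschitz in the example. Then every minimizer of the $\mu_Y$-weighted risk is $2L\delta$-optimal for the $\mu_X$-weighted risk.

**Proof:** The two risks differ by at most $W_1(\mu_X,\mu_Y)\le L\delta$ for every hypothesis. $\square$

### 5.2 Discussion

1. Theorem 2.1.2 shows $L(N)=(\log N)^{\Theta(1)}$, but it does not determine the exponent. We have not tried to optimize the value 17.

2. The rule uses the capacity $N$ as a parameter. We do not construct a single rule that attains these bounds for all $N$ at once.

3. The theorem is an existence result. The envelope involves a nonconvex maximization, and we do not provide an efficient algorithm.

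4. Our guarantee concerns weighted means of Lipschitz scores. The axioms in [2, 3] also ask that clones receive nearly equal individual weights, and we do not claim this property.

We have shown that pairwise distances alone suffice to limit the effect of any combination of moving and cloning to a polylogarithmic factor, in every metric space. No rule can remove the dependence on the number of distinct items altogether.

## References

[1] D. Balduzzi, K. Tuyls, J. Pérolat and T. Graepel. *Re-evaluating evaluation.* NeurIPS, 2018.

[2] D. Berriaud and R. Wattenhofer. *Clone-robust weights in metric spaces.* arXiv preprint, 2025.

[3] D. Berriaud, S. Wangsutthitham and R. Wattenhofer. *Breaking the illusion of artificial consensus: Clone-robust weighting in arbitrary metric spaces.* arXiv:2602.24024, 2026.

[4] D. Burago, Y. Burago and S. Ivanov. *A Course in Metric Geometry.* American Mathematical Society, 2001.

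[5] S. Chowdhury and F. Mémoli. *Explicit geodesics in Gromov–Hausdorff space.* Electronic Research Announcements in Mathematical Sciences 25, 2018.

[6] J. Fakcharoenphol, S. Rao and K. Talwar. *A tight bound on approximating arbitrary metrics by tree metrics.* Journal of Computer and System Sciences 69, 2004.

[7] A. Haar. *Der Massbegriff in der Theorie der kontinuierlichen Gruppen.* Annals of Mathematics 34, 1933.

[8] J. R. Lee and A. Naor. *Extending Lipschitz functions via random metric partitions.* Inventiones Mathematicae 160, 2005.

[9] T. Leinster and M. W. Meckes. *Maximizing diversity in biology and beyond.* Entropy 18, 2016.

[10] A. D. Procaccia, B. Schiffer and S. Zhang. *Clone-robust AI alignment.* ICML, 2025.
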